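# Gaussian variational inference via affine perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lambert, Chewi, Bach, Bonnabel and Rigollet showed that Särkkä's equations for a mean and a covariance describe two objects: the gradient flow of the KL divergence on the Bures–Wasserstein space, and the small-step limit of the proximal scheme on that space. We derive both statements from one first-variation identity. The proof needs no formula for the Bures metric, no transport map, no Hessian and no integration by parts. It also shows that the proximal scheme converges, at first order and without convexity. The same identity gives a short proof of their guarantee for Bures–Wasserstein SGD, for a wider range of step sizes.

## 1. Introduction

This note revisits a theorem that links variational inference, Gaussian filtering and optimal transport.

**Variational inference.** Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^d$, and let $\mathrm{BW}(\mathbb R^d)$ be the set of non-degenerate Gaussians. Gaussian variational inference (VI) looks for
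$$
\hat\pi\in\operatorname*{arg\,min}_{p\in \mathrm{BW}(\mathbb R^d)}\mathcal F(p),\qquad \mathcal F(p):=\mathrm{KL}(p\,\|\,\pi). \tag{1}
$$

**Gaussian filtering.** The first two moments of the Langevin diffusion for $\pi$ do not obey closed equations in general. Särkkä (2007) closes them by computing every expectation under a Gaussian $Y_t\sim\mathcal N(m_t,\Sigma_t)$:
$$
\boxed{\begin{aligned}
\dot m_t&=-\mathbb E\,\nabla V(Y_t),\\
\dot\Sigma_t&=2I-\mathbb E\big[\nabla V(Y_t)\otimes(Y_t-m_t)+(Y_t-m_t)\otimes\nabla V(Y_t)\big].
\end{aligned}} \tag{2}
$$
The main theorem of Lambert et al. (2022, Theorem 1) says that (2) is steepest descent for (1) in the Wasserstein distance. This holds whether steepest descent is defined by a Riemannian gradient or by a limit of proximal steps.

**Our contributions: one identity for the flow and for the scheme.** We perturb a Gaussian vector $Y$ by affine maps. Suppose that a random displacement $U$ balances the first variation of $\mathcal F$ against all such perturbations with symmetric linear part. Then moving along $U$ changes the mean and covariance at exactly the rates in (2). The displacement need not be a tangent vector, so this observation applies twice:

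- When $U$ is the velocity of a curve, it identifies the gradient flow.
- When $U$ is the difference quotient of an optimal coupling, it shows that a proximal step is a backward Euler step for (2), up to an explicit remainder. The remainders are bounded by a telescoping sum.

The original proof for the proximal scheme differentiates the Bures metric, linearizes the matrix square root formula for the transport map, and integrates by parts to introduce and then remove $\nabla^2V$. It takes the existence and differentiability of the limit for granted, and a separate computation treats the Riemannian flow. Here the Bures calculus is replaced by the bilinearity of covariance, and the existence of the limit is proved (Theorem 1).

We also reprove the non-asymptotic guarantee of the same paper (Theorem 2). The original argument bounds the eigenvalues of the iterates through a theorem on generalized Bures–Wasserstein barycenters. We obtain this bound by expanding a product of three matrices.

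**Related work.** Pushing one marginal of an optimal coupling along a vector field, and then summing the squared step lengths, is the method of Jordan, Kinderlehrer and Otto (1998). We borrow both devices. Our point is that, for affine fields, they yield (2) directly. General convergence results for proximal schemes are in Ambrosio et al. (2008). Lambert, Bonnabel and Bach (2023) record an Euler-type form of the Gaussian proximal step, referring to the 2022 computation for it.

The Riemannian half of the theorem has other proofs. The closest to ours is that of Chen et al. (2023), who show that projecting a gradient flow onto the Gaussians agrees with moment closure. The same duality between affine fields and second moments underlies Lemma 3, although we do not need the ambient gradient flow. Yi and Liu (2023) use a Euclidean flow on square roots of $\Sigma$ and a Riemannian submersion. Diao et al. (2023) define the Bures–Wasserstein gradient through affine pushforwards, as we do, and work with its Hessian form.

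For discrete time, Diao et al. (2023) and Kim et al. (2026) analyze a different, forward–backward algorithm. Their rates depend better on the condition number than the rate in Theorem 2. The idea of viewing eigenvalue clipping as a Hilbert space projection is due to Altschuler et al. (2021). We use a coordinatewise version of it.

## 2. Background

We identify $p=\mathcal N(m,\Sigma)$ with $\theta=(m,\Sigma)$ and write (2) as $\dot\theta_t=b(\theta_t)$. The symbol $|\cdot|$ denotes the Euclidean norm, which for matrices is the Frobenius norm. For $Y\sim p$,
$$
0\le\mathcal F(p)=\mathbb E\,V(Y)-\tfrac12\ln\det\Sigma+\text{const}.
$$
The squared Wasserstein distance $W_2^2(p,q)$ is the minimum of $\mathbb E|X-Y|^2$ over pairs with $X\sim p$ and $Y\sim q$. A minimizing pair is an *optimal coupling*. On Gaussians, $W_2$ is continuous in the parameters.

Our standing assumption is:

> **(A)** $V$ is $C^1$, and $V$ and $\nabla V$ are integrable under every non-degenerate Gaussian.

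The integrability says only that $\mathcal F$ and $b$ are defined on $\mathrm{BW}(\mathbb R^d)$. Lambert et al. leave it implicit, and their proof takes $V$ to be $C^2$. We use two routine facts.

**Regularity.** For $\theta$ in a compact set, the Gaussian density and each of its $\theta$-derivatives, multiplied by any polynomial, are dominated by a multiple of one wider Gaussian density. Hence $\mathcal F$ and $b$ are smooth.

Moreover, for affine $v$ and $Y_\varepsilon=Y+\varepsilon v(Y)$, the derivative of $\mathbb E\,V(Y_\varepsilon)$ at $\varepsilon=0$ is $\mathbb E\langle\nabla V(Y),v(Y)\rangle$. To see this, apply Fubini's theorem to
$$
V(Y_\varepsilon)-V(Y)=\int_0^\varepsilon\langle\nabla V(Y_s),v(Y)\rangle\,ds .
$$
For small $s$, the vector $v(Y)$ is an affine function of the non-degenerate Gaussian $Y_s$, with coefficients continuous in $s$. The same domination therefore gives integrability, and continuity in $s$ of the expected integrand.

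**Compactness.** Each set $\{p\in\mathrm{BW}(\mathbb R^d):\mathcal F(p)\le c\}$ is compact in the parameters. Indeed, sublevel sets of $\mathrm{KL}(\cdot\,\|\,\pi)$ among all probability measures are weakly compact (Dupuis and Ellis, 1997, Lemma 1.4.3). A weak limit of Gaussians is Gaussian, and the parameters converge. The limit is non-degenerate because its divergence from $\pi$ is finite.

## 3. Steepest descent over Gaussians

We recall the two definitions of steepest descent and then state the theorem.

### 3.1. Variational approach: proximal steps

Given $h>0$ and $p_{0,h}=p_0$, the *Bures–JKO scheme* chooses
$$
p_{k+1,h}\in\operatorname*{arg\,min}_{p\in\mathrm{BW}(\mathbb R^d)}\Big\{\mathcal F(p)+\frac1{2h}W_2^2(p,p_{k,h})\Big\}. \tag{3}
$$
We write $\theta_{k,h}$ for the parameters of $p_{k,h}$. The *limiting curve* is $t\mapsto\lim_{h\searrow0}p_{\lfloor t/h\rfloor,h}$.

### 3.2. Geometric approach: the gradient flow

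The Bures–Wasserstein tangent space at $p=\mathcal N(m,\Sigma)$ is
$$
T_p=\{v:x\mapsto a+S(x-m)\ \mid\ a\in\mathbb R^d,\ S=S^{\mathsf T}\},
$$
with the inner product of $L^2(p)$. The field $v$ represents the velocity at $\varepsilon=0$ of the curve $\operatorname{law}(Y+\varepsilon v(Y))$, where $Y\sim p$. In coordinates this velocity is $(a,S\Sigma+\Sigma S)$, and every coordinate velocity comes from exactly one $v$.

Let $D_p\mathcal F(v)$ be the derivative of $\mathcal F$ in the direction $v$. A curve $(p_t)$ with velocities $(v_t)$ is a *gradient flow* of $\mathcal F$ if
$$
D_{p_t}\mathcal F(v)+\langle v_t,v\rangle_{L^2(p_t)}=0\qquad\text{for all }t\text{ and all }v\in T_{p_t}. \tag{4}
$$

### 3.3. Both approaches give Särkkä's equations

**Theorem 1.** *Assume (A), and let $p_0\in\mathrm{BW}(\mathbb R^d)$.*

1. *A curve is a Bures–Wasserstein gradient flow of $\mathcal F$ if and only if its parameters $\theta_t$ solve (2). Exactly one such curve starts at $p_0$, and it is defined for all $t\ge0$.*
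2. *Every step of (3) has a minimizer. There are constants $C,L$, depending only on $V$ and $p_0$, such that for any choice of minimizers,*
$$
|\theta_{\lfloor t/h\rfloor,h}-\theta_t|\le Che^{Lt}\qquad\text{for all }h>0,\ t\ge0 .
$$

*In particular, the limiting curve of the Bures–JKO scheme exists, equals the gradient flow, and satisfies (2).*

The proof is in Appendix A.

## 4. Time discretization by stochastic gradients

Suppose now that $V$ is $C^2$ and $0\prec\alpha I\preceq\nabla^2V\preceq I$. The following algorithm is that of Lambert et al. (2022, Section 4.2).

> **Bures–Wasserstein SGD.** Given $p_k=\mathcal N(m_k,\Sigma_k)$, draw $\hat X_k\sim p_k$ and set
> $$
> \begin{aligned}
> m_{k+1}&=m_k-h\nabla V(\hat X_k),\\
> M_k&=I-h\big(\nabla^2V(\hat X_k)-\Sigma_k^{-1}\big),\\
> \Sigma_{k+1}&=\operatorname{clip}^{1/\alpha}(M_k\Sigma_kM_k).
> \end{aligned}
> $$
> Here $\operatorname{clip}^\tau$ replaces each eigenvalue $\lambda$ by $\min(\lambda,\tau)$.

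**Theorem 2.** *If $0<h\le\alpha/2$ and $\frac\alpha9I\preceq\Sigma_0\preceq\frac1\alpha I$, then for every $k\ge 0$,*
$$
\mathbb E\,W_2^2(p_k,\hat\pi)\le e^{-\alpha kh}\,W_2^2(p_0,\hat\pi)+\frac{11\,dh}{\alpha^2}.
$$
*In particular, the left side is at most $\varepsilon^2$ when $h=\min\{\frac\alpha2,\frac{\alpha^2\varepsilon^2}{22d}\}$ and $k\ge\frac1{\alpha h}\ln\frac{2W_2^2(p_0,\hat\pi)}{\varepsilon^2}$.*

The original statement requires $h\le\alpha^2/60$ and has $36$ in place of $11$. Our proof, in Appendix B, keeps its outline, which is the usual one-step recursion for SGD. It does without the barycenter theorem, the displacement convexity of the KL divergence and the Poincaré inequality.

## 5. Conclusion

Särkkä's equations are the stationarity condition for affine perturbations, written in terms of moments. This explains why the gradient flow and the proximal scheme lead to the same system, and why the closed form of the Bures metric is not needed. We have not revisited the continuous-time rates or the results on Gaussian mixtures in Lambert et al. (2022).

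## Appendix A. Proof of Theorem 1

### A.1. The first variation

For a random vector $Y$ with mean $m$, write $\theta(Y)=(m,\operatorname{Cov}Y)$. For a random vector $U$ on the same probability space, put
$$
\delta_Y(U):=\big(\mathbb E\,U,\ \mathbb E[U\otimes(Y-m)+(Y-m)\otimes U]\big).
$$
In this notation the vector field in (2) is $b(p)=(0,2I)-\delta_Y(\nabla V(Y))$, where $Y\sim p$. Since covariance is bilinear, square-integrable $Y$ and $U$ satisfy
$$
\theta(Y+\varepsilon U)=\theta(Y)+\varepsilon\,\delta_Y(U)+\varepsilon^2\,(0,\operatorname{Cov}U)\qquad\text{for all }\varepsilon\in\mathbb R. \tag{5}
$$

**Lemma 3.** *Let $Y\sim p\in\mathrm{BW}(\mathbb R^d)$, and let $U$ be square-integrable. Then*
$$
D_p\mathcal F(v)+\mathbb E\langle U,v(Y)\rangle=0\ \text{ for all }v\in T_p
\quad\Longleftrightarrow\quad
\delta_Y(U)=b(p).
$$

*Proof.* Let $v(x)=a+S(x-m)$. The covariance of $Y+\varepsilon v(Y)$ is $(I+\varepsilon S)\Sigma(I+\varepsilon S)$, so the term $-\frac12\ln\det\Sigma$ in $\mathcal F$ changes by $-\ln\det(I+\varepsilon S)$. Hence
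$$
D_p\mathcal F(v)=\mathbb E\langle\nabla V(Y),v(Y)\rangle-\operatorname{tr}S. \tag{6}
$$
With $G=U+\nabla V(Y)$, this gives
$$
D_p\mathcal F(v)+\mathbb E\langle U,v(Y)\rangle=\langle a,\mathbb E\,G\rangle+\big\langle S,\ \mathbb E[G\otimes(Y-m)]-I\big\rangle .
$$
The right side vanishes for all $a$ and all symmetric $S$ exactly when $\delta_Y(G)=(0,2I)$, that is, when $\delta_Y(U)=b(p)$. ∎

Below, $K$ denotes the compact set $\{p\in\mathrm{BW}(\mathbb R^d):\mathcal F(p)\le\mathcal F(p_0)\}$.

### A.2. The gradient flow

Let $(p_t)$ have velocities $(v_t)$, and let $Y_t\sim p_t$. By (5), $\dot\theta_t=\delta_{Y_t}(v_t(Y_t))$. Lemma 3 with $U=v_t(Y_t)$ therefore says that (4) is equivalent to $\dot\theta_t=b(\theta_t)$.

Since $b$ is smooth, this equation has a unique maximal solution from $p_0$. Taking $v=v_t$ in (4) shows that $\mathcal F(p_t)$ is non-increasing. The solution thus stays in $K$ and exists for all $t\ge0$. This proves part 1.

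### A.3. The Bures–JKO scheme

Any competitor in (3) that does at least as well as $p_{k,h}$ has $\mathcal F(p)\le\mathcal F(p_{k,h})$. By induction and compactness, minimizers exist and all iterates lie in $K$.

**One step.** Let $(X,Y)$ be an optimal coupling of $p_{k,h}$ and $p_{k+1,h}$, and let $v\in T_{p_{k+1,h}}$. For small $|\varepsilon|$, the quantity
$$
\mathcal F\big(\operatorname{law}(Y+\varepsilon v(Y))\big)+\frac1{2h}\,\mathbb E\,|Y+\varepsilon v(Y)-X|^2
$$
bounds from above the objective in (3) at a Gaussian competitor. At $\varepsilon=0$ it equals the minimum of that objective, so its derivative there is zero. This is the left-hand condition of Lemma 3 with $U=(Y-X)/h$. Hence $\delta_Y(U)=b(\theta_{k+1,h})$. Since $X=Y-hU$, identity (5) with $\varepsilon=-h$ gives
$$
\boxed{\ \theta_{k+1,h}=\theta_{k,h}+h\,b(\theta_{k+1,h})-\big(0,\operatorname{Cov}(Y-X)\big).\ } \tag{7}
$$
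Comparing $p_{k+1,h}$ with the competitor $p_{k,h}$ in (3) bounds the remainder:
$$
|\operatorname{Cov}(Y-X)|\le\mathbb E|Y-X|^2\le2h\,\big(\mathcal F(p_{k,h})-\mathcal F(p_{k+1,h})\big).
$$
As $\mathcal F\ge0$, the norms of all the remainders sum to at most $2h\mathcal F(p_0)$.

**The limit.** On the compact set $K$, the smooth field $b$ is bounded by some $B$ and is Lipschitz with some constant $L$. Put $\bar\theta_t=\theta_{\lfloor t/h\rfloor,h}$. For $k=\lfloor t/h\rfloor$,
$$
h\sum_{j=1}^k b(\theta_{j,h})-\int_0^tb(\bar\theta_s)\,ds=\big((k+1)h-t\big)\,b(\theta_{k,h})-h\,b(\theta_0),
$$
which has norm at most $2hB$. Sum (7) over the first $k$ steps and subtract $\theta_t=\theta_0+\int_0^tb(\theta_s)\,ds$ to get
$$
|\bar\theta_t-\theta_t|\le2h\big(B+\mathcal F(p_0)\big)+L\int_0^t|\bar\theta_s-\theta_s|\,ds .
$$
Grönwall's inequality proves part 2 with $C=2(B+\mathcal F(p_0))$. ∎

## Appendix B. Proof of Theorem 2

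We use two classical facts about $Y\sim\mathcal N(m,\Sigma)$.

- Gaussian integration by parts gives $\mathbb E[\nabla V(Y)\otimes(Y-m)]=\mathbb E[\nabla^2V(Y)]\,\Sigma$.
- For any non-degenerate Gaussian $\mathcal N(m',\Sigma')$, there is a symmetric $T\succ0$ such that $m'+T(Y-m)$ has this law and is optimally coupled with $Y$ (Olkin and Pukelsheim, 1982).

By the first fact, (6) reads $D_p\mathcal F(v)=\langle g_p,v\rangle_{L^2(p)}$, where
$$
g_p(x)=\mathbb E_p\nabla V+(\mathbb E_p\nabla^2V-\Sigma^{-1})(x-m).
$$
A minimizer $\hat\pi=\mathcal N(\hat m,\hat\Sigma)$ exists by compactness, and $g_{\hat\pi}=0$. Thus $\mathbb E_{\hat\pi}\nabla V=0$ and $\hat\Sigma=(\mathbb E_{\hat\pi}\nabla^2V)^{-1}\preceq\frac1\alpha I$.

Condition on the first $k$ steps and drop the index $k$. Let $Y\sim p$ and $Z=\hat m+T(Y-m)\sim\hat\pi$ be optimally coupled, independently of the sample $\hat X$. Write
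$$
W=W_2(p,\hat\pi),\qquad H=\nabla^2V(\hat X),\qquad \hat g(x)=\nabla V(\hat X)+(H-\Sigma^{-1})(x-m).
$$
The average of $\hat g$ over $\hat X$ is $g_p$. Given $\hat X$, the vector $Y^+=Y-h\hat g(Y)$ has law $\mathcal N(m_{k+1},M\Sigma M)$.

**Eigenvalues.** Let $A=I-hH\succeq(1-h)I$, so that $M=A+h\Sigma^{-1}$. If $\Sigma\succeq\lambda I$ with $0<\lambda\le1-h$, then
$$
M\Sigma M=A\Sigma A+2hA+h^2\Sigma^{-1}\succeq\big(\lambda(1-2h)+2h(1-h)\big)I\succeq\lambda I .
$$
This applies to $\lambda=\alpha/9$, because $\alpha\le1$ and $h\le\frac12$. Clipping preserves this lower bound. By induction, every iterate satisfies $\frac\alpha9I\preceq\Sigma\preceq\frac1\alpha I$.

**Clipping.** Fix $\hat X$ and work in an orthonormal eigenbasis of $M\Sigma M$. Project each centered coordinate of $Y^+$, viewed as an element of $L^2$, onto the ball of radius $\alpha^{-1/2}$. This rescales the coordinates whose variance exceeds $1/\alpha$, so restoring the mean gives a vector with law $p_{k+1}$. Each centered coordinate of $Z$ already lies in the ball, so the projection does not increase the distance to it. Therefore
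$$
W_2^2(p_{k+1},\hat\pi)\le\mathbb E\big[\,|Y-Z-h\hat g(Y)|^2\ \big|\ \hat X\big]. \tag{8}
$$

**Drift.** As a function of $Y$, the difference $Y-Z$ belongs to $T_p$ and has linear part $I-T$. As a function of $Z$, it belongs to $T_{\hat\pi}$ and has linear part $T^{-1}-I$. Apply (6) at $p$, and subtract (6) at $\hat\pi$, where the derivative is zero:
$$
\begin{aligned}
\mathbb E\langle\hat g(Y),Y-Z\rangle
&=\mathbb E\langle g_p(Y),Y-Z\rangle\\
&=\mathbb E\langle\nabla V(Y)-\nabla V(Z),Y-Z\rangle+\operatorname{tr}(T+T^{-1}-2I)\ \ge\ \alpha W^2 .
\end{aligned} \tag{9}
$$
This holds for every $p\in\mathrm{BW}(\mathbb R^d)$, so it also shows that $\hat\pi$ is unique.

**Noise.** Since $\nabla V$ is $1$-Lipschitz and $\mathbb E\nabla V(Z)=0$, splitting into squared mean and variance gives
$$
\mathbb E|\nabla V(Y)|^2\le\big|\mathbb E[\nabla V(Y)-\nabla V(Z)]\big|^2+\mathbb E|\nabla V(Y)-\nabla V(m)|^2\le W^2+\operatorname{tr}\Sigma .
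$$
Using $0\preceq H\preceq I$ and the eigenvalue bounds,
$$
\begin{aligned}
\mathbb E|\hat g(Y)|^2&=\mathbb E|\nabla V(\hat X)|^2+\mathbb E\operatorname{tr}(H\Sigma H-2H+\Sigma^{-1})\\
&\le W^2+2\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1}\ \le\ W^2+\frac{11d}\alpha .
\end{aligned} \tag{10}
$$

**Recursion.** Expand the square in (8), average over $\hat X$, and insert (9) and (10). Since $h\le\alpha$,
$$
\mathbb E\,W_2^2(p_{k+1},\hat\pi)\le(1-2\alpha h+h^2)\,W^2+\frac{11dh^2}\alpha\le(1-\alpha h)\,W^2+\frac{11dh^2}\alpha .
$$
Removing the conditioning and summing the geometric series gives Theorem 2. ∎
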